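\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}

\newcommand{\R}{{\mathds R}}
\newcommand{\Z}{{\mathds Z}}
\newcommand{\1}{{\mathds 1}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The Smallest Variance of Sample Quantiles]{The Smallest Variance of Sample Quantiles of Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much can dependence reduce the limit variance of a sample quantile? If the strong mixing coefficients sum to at most $A$, we show that the smallest possible variance is of order $A^{-3}$, up to logarithmic factors. This order is attained by finitely dependent sequences, which we construct by rounding with a signed kernel. For Markov chains and block factors the order is $A^{-1}$. As a consequence, the block bootstrap for $m$-dependent data can need blocks of length almost $m^5$.
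\end{abstract}

\maketitle

\section{Limit Variance of Quantiles}

Consider a strictly stationary real sequence $(X_n)_{n\in\Z}$ with marginal distribution function $F$. Fix $p\in(0,1)$, put $t_p=F^{-1}(p)$, and assume throughout that $F(t_p)=p$. Write $F_n$ for the empirical distribution function of $X_1,\ldots,X_n$. Under weak dependence, the joint law of the observations enters the limit of the sample quantile $F_n^{-1}(p)$ only through the number
\begin{equation*}
\sigma^2:=\lim_{n\to\infty}\var\big[\sqrt n F_n(t_p)\big],
\end{equation*}
which equals $p(1-p)$ for independent data.

\begin{defi}
The strong mixing coefficient $\alpha(n)$ is the supremum of $|P(D\cap D')-P(D)P(D')|$ over $D\in\sigma(X_j,j\le0)$ and $D'\in\sigma(X_j,j\ge n)$. The sequence is $m$-dependent if $\alpha(m+1)=0$. It is a block factor of range $m$ if $X_n=\Psi(\eta_n,\ldots,\eta_{n+m})$ for an i.i.d.\ sequence $(\eta_n)$.
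\end{defi}

Suppose that $\sum\alpha(n)<\infty$ and that $F(t_p+x)=p+\lambda|x|^\rho\sgn(x)+o(|x|^\rho)$ with $\lambda,\rho>0$. Sharipov and Wendler (2012) proved that then
\begin{equation}\label{limit}
n^{\frac1{2\rho}}\big(F_n^{-1}(p)-t_p\big)\longrightarrow|\sigma Z/\lambda|^{\frac1\rho}\sgn(Z)
\end{equation}
in distribution, with $Z$ standard normal. For $\rho=1$, the limit variance is $\sigma^2/\lambda^2$. Their corollaries on the bootstrap carry the additional hypothesis $\sigma^2>0$. So do the Berry--Esseen theorem of Lahiri and Sun (2009) and the central limit theorem of Doss et al.\ (2014) for Monte Carlo quantiles.

The harm that dependence can do is limited by the elementary bound $\sigma^2\le p(1-p)+2\sum\alpha(n)$. We ask how much it can help. For sample means there is no limit, as the $1$-dependent sequence $\eta_n-\eta_{n-1}$ shows. But $nF_n(t_p)$ is an integer, and this makes a difference.

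The earlier results that we know of are qualitative. A vanishing limit variance forces the summands to be a coboundary, see Gordin (1969), Esseen and Janson (1985) and, for $m$-dependent sequences, Janson (2015). Bradley (1994, 2000) studied the corresponding tightness of partial sums under strong mixing. If a centered indicator is a coboundary, then the shift has the eigenvalue $e^{2\pi ip}$, see Furstenberg, Keynes and Shapiro (1973) and Hal\'asz (1976). Aizenman, Goldstein and Lebowitz (2001) gave a version for particle systems. These facts together exclude $\sigma^2=0$, but they do not tell how small $\sigma^2$ can be.

We state our bounds in this section, turn to the bootstrap in Section 2 and give the proofs in Section 3. In all statements, $c$ and $C$ are positive constants that depend only on $p$.

\begin{theo}\label{lower}
Let $A\ge2$. If $\sum_{n=1}^\infty\alpha(n)\le A$, then
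\begin{equation*}
\sigma^2\ge\frac{c}{A^3\log^2A}.
\end{equation*}
If $(X_n)$ is $m$-dependent with $m\ge1$, then $\sigma^2\ge c\,m^{-3}$.
\end{theo}

One might expect the truth to be $1/m$. To make $\sigma^2$ small, one would cut time into stretches of length about $m$ and give each its correct share of observations below $t_p$. Each share has to be rounded to an integer, and an $m$-dependent sequence seems unable to remember a rounding error long enough to correct it. Our main result is that the exponent $3$ is nevertheless the right one.

\begin{theo}\label{upper}
For every $F$ with $F(t_p)=p$ and every $m\ge2$, there is a stationary $m$-dependent sequence with marginal distribution function $F$ and
\begin{equation*}
\sigma^2\le\frac{C\log^7m}{m^3}.
\end{equation*}
\end{theo}

An $m$-dependent sequence has $\sum\alpha(n)\le m/4$. So the infimum of $\sigma^2$ is $A^{-3+o(1)}$ under the constraint $\sum\alpha(n)\le A$, and it is $m^{-3+o(1)}$ under $m$-dependence. We have not determined the exact logarithmic factors.

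The sequence in Theorem \ref{upper} comes from a moving average with a large telescoping part and a very small limit variance. We round each of its terms separately, with a kernel that adds no variance. Such a kernel has to take negative values. The main step is to show that the resulting joint probabilities are positive all the same.

The gain is tied to the chosen quantile. For an $m$-dependent sequence with uniform marginals, the indicator of $(p,p+u]$ has limit variance at least $u-(2m+1)u^2$. With $u=1/(4m+2)$, it follows that the variance at one of the levels $p$ and $p+u$ is at least $1/(32m+16)$.

For the usual models of dependent data, the guess $1/m$ is correct:

\begin{theo}\label{markov}
Let $A\ge2$, and let $X_n=\Psi(W_n)$ for a stationary Markov chain $(W_n)$ whose strong mixing coefficients sum to at most $A$. Then $\sigma^2\ge c/A$. For every $F$ with $F(t_p)=p$, there is a block factor in this class with $\sigma^2\le C/A$.
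\end{theo}

A block factor of range $m$ is a function of the $m$-dependent Markov chain $W_n=(\eta_n,\ldots,\eta_{n+m})$. Hence the $m$-dependent sequence of Theorem \ref{upper} is not a block factor of any range below $cm^3/\log^7m$. That finite dependence is more general than being a block factor is known from Aaronson et al.\ (1989), Burton, Goulet and Meester (1993) and Holroyd and Liggett (2016). Theorems \ref{upper} and \ref{markov} show that the two classes differ by a factor of almost $m^2$ in the best limit variance of the sample median.

\section{Consequences for the Block Bootstrap}

The circular block bootstrap of Politis and Romano (1992) arranges the sample on a circle and joins $b=\lfloor n/l\rfloor$ arcs of length $l$ with independent, uniformly chosen starting points. Let $F_n^\star$ be the empirical distribution function of the new sample, and let $P^\star$ and $\var^\star$ refer to its conditional law given the data. By Theorem \ref{lower}, the limit in \eqref{limit} is never degenerate, and the variance hypothesis in Corollary 1 of Sharipov and Wendler (2012) can be dropped:

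\begin{cor}
Let $F$ have a positive derivative at $t_p$, let $\sum\alpha(n)<\infty$, and let $l\to\infty$, $l/n\to0$. Then, in probability,
\begin{equation*}
\sup_{t\in\R}\left|P^\star\big(F_n^{\star-1}(p)-F_n^{-1}(p)\le t\big)-P\big(F_n^{-1}(p)-t_p\le t\big)\right|\longrightarrow0 .
\end{equation*}
\end{cor}

The size of $\sigma^2$ matters for the choice of $l$. If $l$ is fixed and $n\to\infty$, the ergodic theorem gives
\begin{equation*}
\var^\star\big[\sqrt{bl}F_n^\star(t_p)\big]\longrightarrow\sigma_l^2:=\var\big[\sqrt lF_l(t_p)\big]
\end{equation*}
almost surely. So $\sigma_l^2/\sigma^2-1$ is the relative error that remains with unlimited data. It is well known to be of order $1/l$ for a fixed sequence, see K\"unsch (1989). We obtain its worst case in terms of the range of dependence.

\begin{cor}\label{bias}
For all sufficiently large $m$ and all $l\ge m$,
\begin{equation*}
\frac{c\,m^5}{l\log^7m}\le\sup\left|\frac{\sigma_l^2}{\sigma^2}-1\right|\le\frac{C\,m^5}{l},
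\end{equation*}
where the supremum is over all stationary $m$-dependent sequences with marginal distribution function $F$.
\end{cor}

For example, blocks of length $m^4$ can overestimate the variance by a factor of almost $m$, although observations more than $m$ steps apart are independent.

\section{Proofs}

Put $\xi_j=\1_{\{X_j\le t_p\}}-p$, $S(j,k]=\xi_{j+1}+\dots+\xi_k$, $S_n=S(0,n]$ and $\theta=\min(p,1-p)$. The values of $c$ and $C$ may change between occurrences. We use two standard facts. Complex random variables bounded by $1$ have covariance at most $16\alpha$ in modulus, where $\alpha$ is the mixing coefficient of their $\sigma$-fields. A pair of independent copies of a sequence has mixing coefficients at most $2\alpha(n)$, see Section 5 of Bradley (2005).

Integrality enters the lower bounds through the identity $e^{2\pi iS_n}=e^{-2\pi inp}$. With $n_p=\lceil1/(4\theta)\rceil$ we have $n_p\theta\in[\frac14,\frac34]$, so
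\begin{equation}\label{rotate}
|e^{2\pi i(n+n_p)p}-e^{2\pi inp}|\ge\sqrt2\qquad\text{for all }n.
\end{equation}
The first lemma is the martingale decomposition of Gordin.

\begin{lem}\label{gordin}
Let $X_j=\Psi(W_j)$ for a stationary sequence $(W_j)$ whose mixing coefficients sum to at most $A$. Put $\mathcal F_j=\sigma(W_k,k\le j)$ and $g_j=\sum_{k>j}E(\xi_k|\mathcal F_j)$. Then $E|g_j|\le2A$, and $M_n=S_n+g_n-g_0$ satisfies $EM_n^2\le n\sigma^2$. In particular, $E|S_n|\le\sigma\sqrt n+4A$.
\end{lem}

\begin{proof}
The first claim follows from $E|E(\xi_k|\mathcal F_0)|=2\sup_{D\in\mathcal F_0}E[\xi_k\1_D]$. Let $P_j=E(\cdot|\mathcal F_j)-E(\cdot|\mathcal F_{j-1})$. The increments $M_j-M_{j-1}=\sum_{k\ge j}P_j\xi_k$, where the series converges in $L^1$, are stationary martingale differences. By orthogonality,
\begin{equation*}
\frac1nES_n^2\ge\frac1n\sum_{j=1}^nE(P_jS_n)^2=\frac1n\sum_{j=1}^{n}E\Big(\sum_{k=1}^jP_1\xi_k\Big)^2 .
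\end{equation*}
Fatou's lemma gives $\sigma^2\ge EM_1^2$.
\end{proof}

Define $\beta(n)$ as the minimum of $1$ and of all numbers $r\alpha(w)+e^{-r/8}$ with positive integers $r,w$ such that $rw\le n$. The next lemma says that a characteristic function which stays near $1$ for a long time is almost constant in $n$. The proof removes one block after another, as in the method of Tikhomirov (1980), but applies this to two copies of the sequence.

\begin{lem}\label{flat}
Let $t\in\R$ and $\varphi(n)=Ee^{itS_n}$. Suppose that $E|e^{itS_n}-1|\le\frac1{64}$ for $0\le n\le N$. Then, with an absolute constant $C$,
\begin{equation*}
|\varphi(n+k)-\varphi(n)|\le C\big(\beta(n)+k/N\big)\qquad\text{for }0\le n,k\le N/2.
\end{equation*}
\end{lem}

\begin{proof}
We may assume that $k\ge1$ and $\beta(n)<1$. Choose $r,w$ that attain $\beta(n)$, and let $n'\ge n$. Write $S'$ for the sums of an independent copy of $(\xi_j)$, and put
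\begin{gather*}
R_0=e^{itS(-k,0]}-e^{itS'(-k,0]},\qquad V_j=e^{itS(jw,n]+itS'(jw,n']},\\
e_j=e^{itS((j-1)w,jw]+itS'((j-1)w,jw]}.
\end{gather*}
For $1\le j\le r$, define recursively
\begin{equation*}
c_j=\frac{R_{j-1}}{\max(1,|R_{j-1}|)},\qquad R_j=R_{j-1}e_j-c_j.
\end{equation*}
Then $R_{j-1}V_{j-1}=c_jV_j+R_jV_j$, so
\begin{equation}\label{det}
\varphi(n+k)\varphi(n')-\varphi(n)\varphi(n'+k)=E[R_0V_0]=\sum_{j=1}^rE[c_jV_j]+E[R_rV_r].
\end{equation}
Exchanging the two copies changes the sign of every $R_j$ and $c_j$. Hence $Ec_j=0$. Moreover, $|c_j|\le1$, the variable $c_j$ depends on times up to $(j-1)w$, and $V_j$ depends on times after $jw$. Therefore $|E[c_jV_j]|\le C\alpha(w)$.

To bound the last term of \eqref{det}, put $x_j=|R_j|$ and $y_j=|e_j-1|\in[0,2]$. Note that $Ey_j\le\frac1{32}$. From $R_j=(R_{j-1}-c_j)e_j+c_j(e_j-1)$ we get
\begin{equation*}
x_j\le x_{j-1}-\min(1,x_{j-1})(1-y_j).
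\end{equation*}
Let $\Lambda(x)=\log x$ for $x\le1$ and $\Lambda(x)=x-1$ for $x\ge1$. This function is concave with derivative $1/\min(1,x)$, so $\Lambda(x_j)\le\Lambda(x_{j-1})-1+y_j$. (If some $x_j$ is zero, so are all later ones.) Also $\Lambda(x_0)\le1$. The inverse of $\Lambda$ is increasing, $1$-Lipschitz and bounded by the exponential function. It follows that
\begin{equation*}
x_r\le e^{1-r/2}+\Phi\Big(\sum_{j\text{ odd}}y_j\Big)+\Phi\Big(\sum_{j\text{ even}}y_j\Big),\qquad\Phi(x):=(x-r/4)_+.
\end{equation*}
In each of the two sums, replace the terms by independent copies, one at a time, starting with the last. By the identity
\begin{equation*}
\Phi(x+y)=\Phi(x)+\int_0^2\1_{\{x+u>r/4\}}\1_{\{y>u\}}\,du,\qquad y\in[0,2],
\end{equation*}
each replacement changes the expectation of $\Phi$ by at most $4\alpha(w)$. For independent terms, this expectation is at most $e^{-r/4}(Ee^{y_1})^r\le e^{-r/8}$, since $e^y\le1+4y$ on $[0,2]$. So $Ex_r\le C\beta(n)$, and \eqref{det} yields
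\begin{equation*}
\big|\varphi(n')\big(\varphi(n+k)-\varphi(n)\big)-\varphi(n)\big(\varphi(n'+k)-\varphi(n')\big)\big|\le C\beta(n).
\end{equation*}
Average the expression inside the modulus over $n'=n+jk$, $0\le j<\lfloor N/(2k)\rfloor$. The average of $\varphi(n')$ is within $\frac1{64}$ of $1$. The second term telescopes, so its average is at most $8k/N$ in modulus.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
In the $m$-dependent case, put $A=2m$. Let $\epsilon\le\frac1{64}$ be a small absolute constant, to be fixed at the end. In this proof, $C$ is absolute and does not depend on $\epsilon$. Put $q=\lceil16\pi A/\epsilon\rceil$ and $t=2\pi/q$. Choose an integer $L\ge q+n_p$ such that
\begin{equation}\label{choiceL}
q^2B\le\epsilon^2L,\qquad\text{where }B:=\sum_{j=0}^{3L}\beta(j).
\end{equation}
Using $r=\lceil8\log L\rceil$ and $w=\lfloor j/r\rfloor$ for $j\ge r$, we find $B\le r+r^2A+4\le CA\log^2L$. So we can take $L=\lceil C_1A^3\log^2A\rceil$, with $C_1$ depending only on $\epsilon$ and $p$. In the $m$-dependent case, $w=m+1$ and $r=\lfloor j/w\rfloor$ give $B\le Cm$, and we can take $L=\lceil C_1m^3\rceil$. It suffices to show that $\sigma\sqrt L>\epsilon^2/20$.

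Suppose the contrary, and let $N=\lceil q^2L/\epsilon^2\rceil$. By Lemma \ref{gordin},
\begin{equation*}
E|e^{itS_n}-1|\le t(\sigma\sqrt N+4A)\le\epsilon\qquad\text{for }n\le N.
\end{equation*}
For $0\le n\le L$, define
\begin{equation*}
Z^-=\frac1L\sum_{j=1}^Le^{-itS(-j,0]},\qquad Z_n^+=\frac1L\sum_{j=1}^Le^{itS(n,n+j]},\qquad\Delta_n=e^{itS_n}Z_n^+-Z^-.
\end{equation*}
With the convention $S_{-j}=-S(-j,0]$, we have $\Delta_n=\sum_ja_je^{itS_j}$. Here $2L$ of the weights $a_j$, all with indices in $[-L,2L]$, equal $\pm1/L$, the others vanish, and $\sum a_j=0$. Hence, by Lemma \ref{flat} and \eqref{choiceL},
\begin{multline*}
E|\Delta_n|^2=\sum_{j,k}a_ja_k\operatorname{Re}\big(\varphi(|j-k|)-\varphi(3L)\big)\\
\le\frac4L\sum_{j=0}^{3L}|\varphi(j)-\varphi(3L)|\le C\Big(\frac BL+\frac LN\Big)\le\frac{C\epsilon^2}{q^2}.
\end{multline*}
Put $U^-=(Z^-/|Z^-|)^q$ and $U_n^+=(Z_n^+/|Z_n^+|)^q$, with $0/|0|:=1$. The event $|Z^-|\ge\frac12$ has probability at least $1-2\epsilon$. On this event, since $qt=2\pi$,
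\begin{equation*}
|U^--e^{2\pi iS_n}U_n^+|\le2q|\Delta_n|/|Z^-|\le4q|\Delta_n|.
\end{equation*}
As $e^{2\pi iS_n}=e^{-2\pi inp}$, we obtain
\begin{equation*}
\big|E[\overline{U^-}U_n^+]-e^{2\pi inp}\big|\le C\epsilon\qquad\text{for }0\le n\le L.
\end{equation*}
On the other hand, $U^-$ depends on times up to $0$, and $U_n^+$ on times after $n$. For $n\ge q$ we have $\alpha(n)\le A/n\le\epsilon$. So $E[\overline{U^-}U_n^+]$ is within $16\epsilon$ of $E[\overline{U^-}]E[U_0^+]$, which does not depend on $n$. For small $\epsilon$, the cases $n=q$ and $n=q+n_p$ contradict \eqref{rotate}.
\end{proof}

We now prepare the proof of Theorem \ref{upper}. Let $a$ be a large power of $2$, and put
\begin{gather*}
r=3\log_2a,\qquad\delta=\frac1{6r},\qquad s=\frac{40\log a}{\delta^2},\qquad h=\delta s,\\
H=\frac{\theta a}{30\sqrt{\log a}},\qquad d=\Big\lfloor\frac{H^2}{2s}\Big\rfloor,\qquad v=\frac{2s}d.
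\end{gather*}
Then $d\le a^2$ and $v\le Ca^{-2}\log^7a$. Take independent random variables $\eta_j,\eta_j',J_j$, $j\in\Z$, where $\eta_j,\eta'_j$ are standard normal and $J_j$ takes values in $h\Z$, with $P(J_j=hk)$ proportional to $e^{-\delta h|k|/4}=a^{-10|k|}$. The sequence that we will round is
\begin{equation*}
\zeta_j=H(\eta_j-\eta_{j-1})+\sqrt v\,\eta_j'+J_j.
\end{equation*}
It is stationary, centered and $1$-dependent. Since $\var J_j\le v$ for large $a$,
\begin{equation}\label{varzeta}
E(\zeta_1+\dots+\zeta_n)^2\le2vn+2H^2.
\end{equation}

Let $\psi$ be the density of the sum of four independent uniform variables on $[-\frac12,\frac12]$. Its Fourier transform is $\hat\psi(z)=(\sin(z/2)/(z/2))^4$. Define
\begin{equation*}
\kappa=\sum_{j=1}^r(-1)^{j+1}\binom rj\psi^{*j},\qquad\text{so that}\qquad\hat\kappa=1-(1-\hat\psi)^r.
\end{equation*}
This is the iterated twicing kernel of nonparametric smoothing, see Stuetzle and Mittal (1979). It is continuous, even and supported in $[-2r,2r]$. Part (i) of the next lemma is the polynomial reproduction property of Strang and Fix (1973).

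\begin{lem}\label{kernel}
\begin{enumerate}
\item[(i)] For all $x\in\R$ we have $\sum_{k\in\Z}|\kappa(k-x)|\le a^3$, and $\sum_{k\in\Z}f(k)\kappa(k-x)=f(x)$ for every polynomial $f$ of degree at most $2$.
\item[(ii)] If $|\operatorname{Im}z|\le\frac1{4r}$, then $|\hat\kappa(z)|\le1+a^{-3}$. If in addition $|z|\le\frac12$, then $|\hat\kappa(z)-1|\le a^{-3}$.
\end{enumerate}
\end{lem}

\begin{proof}
By Poisson summation, the integer translates of each $\psi^{*j}$ sum to $1$. As $2^r=a^3$, this gives the first claim. The function $\hat\kappa$ has zeros of order $4$ at the nonzero multiples of $2\pi$, and $\hat\kappa-1$ has a zero of order $2r$ at $0$. So Poisson summation also gives $\sum_k(k-x)^j\kappa(k-x)=\1_{\{j=0\}}$ for $j=0,1,2$. This proves (i).

Let $\omega=1-\hat\psi$, which maps $\R$ into $[0,1]$. For $|\operatorname{Im}z|\le\frac14$ we have
\begin{equation*}
|\omega'(z)|\le e^{1/2}\int|x|\psi(x)\,dx\le e^{1/2}/\sqrt3<1.
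\end{equation*}
So for $|\operatorname{Im}z|\le\frac1{4r}$, we have $|\omega(z)|\le|z|$, and $\omega(z)$ lies within $\frac1{4r}$ of $[0,1]$. If $|\omega(z)|\le\frac12$, then $|\hat\kappa(z)-1|\le2^{-r}$. Otherwise $|\arg\omega(z)|\le\frac\pi{4r}$. In that case $\omega(z)^r$ has argument in $[-\frac\pi4,\frac\pi4]$ and modulus at most $e^{1/4}<\sqrt2$, which implies $|1-\omega(z)^r|\le1$.
\end{proof}

\begin{lem}\label{positive}
If $a$ is large enough, then for every real sequence $(\mu_j)_{j\in\Z}$ there are integer-valued random variables $(Q_j)_{j\in\Z}$ such that
\begin{equation}\label{law}
P(Q_j=k_j\text{ for all }j\in I)=E\prod_{j\in I}\kappa(k_j-\mu_j-\zeta_j)
\end{equation}
for all finite $I\subset\Z$ and all integers $k_j$. They are $1$-dependent, $EQ_j=\mu_j$, $\cov(Q_j,Q_k)=\cov(\zeta_j,\zeta_k)$, and
\begin{equation}\label{tail}
E\big[(Q_j-\mu_j)^2\1_{\{|Q_j-\mu_j|>\theta a\}}\big]\le a^{-10}.
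\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{kernel}(i), the right-hand sides of \eqref{law} form a consistent family of signed measures of total mass $1$. We have to show that they are nonnegative. By consistency, it suffices to treat $I=\{-nd+1,\ldots,nd\}$.

Let $G$ be the centered normal density on $\R^d$ whose covariance matrix $\Sigma$ is given by
\begin{equation*}
\langle x,\Sigma x\rangle=v\sum_{j=1}^dx_j^2+H^2\sum_{j=1}^{d-1}(x_{j+1}-x_j)^2.
\end{equation*}
Let $\nu$ be the law of $(J_1,\ldots,J_d)$, and let $K(x)=\prod_{j=1}^d\kappa(x_j)$. Conditionally on $(\eta_{kd})_{k\in\Z}$, the vectors $(\zeta_{kd+1},\ldots,\zeta_{kd+d})$ are independent, and their densities are translates of $G*\nu$. So the right-hand side of \eqref{law} is an average of products of values of $G*\nu*K$. It is therefore enough to prove that
\begin{equation}\label{block}
G*\nu*K\ge0\quad\text{on }\R^d.
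\end{equation}

For $x\in\R^d$ with coordinate mean $\bar x$, the Cauchy--Schwarz inequality gives
\begin{equation*}
x_j^2\le2\bar x^2+2(x_j-\bar x)^2\le\frac2d\sum_kx_k^2+2d\sum_k(x_{k+1}-x_k)^2\le\frac1s\langle x,\Sigma x\rangle.
\end{equation*}
Hence $(\Sigma^{-1})_{jj}=\sup_{x\neq0}x_j^2/\langle x,\Sigma x\rangle\le1/s$.

Fix $y\in\R^d$. Let $u$ minimize
\begin{equation*}
\tfrac12\langle y-u,\Sigma^{-1}(y-u)\rangle+\delta\|u\|_1
\end{equation*}
over the lattice $h\Z^d$, and put $T=\Sigma^{-1}(y-u)$. Replacing $u_j$ by $u_j\pm h$ cannot decrease this expression, so
\begin{equation*}
\pm T_j\le\frac h{2s}+\delta\,\frac{|u_j\pm h|-|u_j|}{h}.
\end{equation*}
Since $h/(2s)=\delta/2$, we get $|T_j|\le\frac32\delta=\frac1{4r}$ for all $j$, and $T_j\sgn(u_j)\ge\delta/2$ whenever $u_j\ne0$. In particular, $\langle T,u\rangle\ge\delta\|u\|_1/2$.

By Fourier inversion,
\begin{equation*}
G*K(y)-G(y)=\frac1{(2\pi)^d}\int_{\R^d}e^{-i\langle z,y\rangle-\frac12\langle z,\Sigma z\rangle}\Big(\prod_{j=1}^d\hat\kappa(z_j)-1\Big)dz.
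\end{equation*}
With $\langle\cdot,\cdot\rangle$ extended bilinearly, the integrand is entire and has Gaussian decay in horizontal strips. So we may shift the contour to $z=x-iT$, $x\in\R^d$. There the real part of the exponent is
\begin{equation*}
-\tfrac12\langle x,\Sigma x\rangle-\tfrac12\langle y-u,\Sigma^{-1}(y-u)\rangle-\langle T,u\rangle.
\end{equation*}
If $Z$ is a centered normal vector with covariance matrix $\Sigma^{-1}$, this gives
\begin{equation*}
|G*K(y)-G(y)|\le G(y-u)\,e^{-\delta\|u\|_1/2}\,E\Big|\prod_{j=1}^d\hat\kappa(Z_j-iT_j)-1\Big|.
\end{equation*}
By Lemma \ref{kernel}(ii) and $d\le a^2$, the variable under the expectation is at most $3$, and it is at most $e^{1/a}-1$ if all $|Z_j|\le\frac14$. The latter condition fails with probability at most $2de^{-s/32}$, which tends to $0$. So for large $a$ the expectation is at most $\frac14$, uniformly in $y$. Consequently, for all $y$,
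\begin{equation*}
|G*K(y)-G(y)|\le\frac14\sum_{u\in h\Z^d}e^{-\delta\|u\|_1/2}G(y-u).
\end{equation*}
Convolve this inequality with $\nu$. The translate of $\nu$ by $u\in h\Z^d$ is at most $e^{\delta\|u\|_1/4}\nu$. Hence, for large $a$,
\begin{equation*}
|G*\nu*K-G*\nu|\le\frac14\Big(\sum_{k\in\Z}a^{-10|k|}\Big)^dG*\nu\le\frac12\,G*\nu .
\end{equation*}
This proves \eqref{block}, and Kolmogorov's extension theorem provides $(Q_j)$.

As $(\zeta_j)$ is $1$-dependent, \eqref{law} factorizes over index sets at distance at least $2$. So $(Q_j)$ is $1$-dependent. The means and covariances follow from Lemma \ref{kernel}(i). By the same lemma, the left-hand side of \eqref{tail} is at most
\begin{equation*}
a^3E\big[(|\zeta_0|+2r)^2\1_{\{|\zeta_0|>\theta a-2r\}}\big]\le Ca^5P(|\zeta_0|>\theta a-2r)^{1/2}.
\end{equation*}
The normal part of $\zeta_0$ has variance at most $3H^2$, so its modulus exceeds $\theta a/2$ with probability at most $2a^{-37}$. Also $P(|J_0|>\theta a/3)\le Ce^{-\delta\theta a/12}$. This gives \eqref{tail} for large $a$.
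\end{proof}

The variable $Q_j$ will be the number of observations below $t_p$ in the $j$-th stretch of time. The stretches must themselves be stationary and finitely dependent. We identify a random partition $\Pi$ of $\Z$ into intervals with the indicator process of the left endpoints, and write $I(x)$ for the interval that contains $x$. We use the theorem of Holroyd and Liggett (2016) that there is a stationary $1$-dependent sequence with values in $\{1,2,3,4\}$ whose neighbouring terms are almost surely different.

\begin{lem}\label{partition}
\begin{enumerate}
\item[(i)] Let $\Pi$ be stationary and $R$-dependent, with lengths at most $2a$. Given $\Pi$, attach a $1$-dependent sequence of marks to its intervals, such that the law of any run of consecutive marks is a fixed function of the lengths of their intervals. Then $\Theta_x=(I(x)-x,\text{ mark of }I(x))$, $x\in\Z$, is stationary and $(R+4a)$-dependent.
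\item[(ii)] There is an absolute constant $C_0$ such that for each $a\in\{1,2,4,\ldots\}$ there is a stationary $C_0a$-dependent partition with all lengths in $[a,2a]$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The marking rule commutes with translations, which gives stationarity. Let $n>R+4a$. Let $D$ and $D'$ be events determined by finitely many $\Theta_x$ with $x\le0$ and with $x\ge n$, respectively. At least one interval lies between $I(0)$ and $I(n)$, so $P(D\cap D'|\Pi)=P(D|\Pi)P(D'|\Pi)$. The two factors depend only on the endpoints in $(-\infty,2a]$ and in $[n-2a,\infty)$, respectively. They are therefore independent.

(ii) For $a=1$, take singletons. To pass from $a$ to $2a$, mark the intervals with an independent Holroyd--Liggett colouring. Go through the four colours in turn, and select each interval of the current colour that has no selected neighbour. Consecutive selected intervals are then two or three places apart. Keep only their left endpoints, which gives lengths in $[2a,6a]$. Cut each interval longer than $4a$ into two parts whose lengths differ by at most $1$. Now all lengths lie in $[2a,4a]$. Whether $x$ is an endpoint is determined by the $\Theta_y$ with $|y-x|\le Ca$, where $C$ is absolute. By (i), the ranges of dependence satisfy $R_{2a}\le R_a+Ca$, and the claim follows.
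\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By the quantile transformation, we may assume that $F$ is uniform on $(0,1)$. We may also assume that $m$ is large, since independent variables will do otherwise. Let $a$ be the largest power of $2$ with $(C_0+4)a\le m$. Let $\Pi=(I_j)_{j\in\Z}$ be the partition of Lemma \ref{partition}(ii), numbered in increasing order with $0\in I_0$. Given $\Pi$, mark the intervals with the variables $Q_j$ of Lemma \ref{positive} for $\mu_j=p|I_j|$. By \eqref{law}, Lemma \ref{partition}(i) applies, so $(\Theta_x)$ is stationary and $m$-dependent.

Let $\tilde Q_j$ be the point of $\{0,\ldots,|I_j|\}$ nearest to $Q_j$. Put $Y_x=1$ at the first $\tilde Q_j$ sites of $I_j$ and $Y_x=0$ at its other sites. Let $p'=EY_0$. With i.i.d.\ uniform variables $U_x$, independent of everything else, define
\begin{equation*}
X_x=\begin{cases}p'U_x&\text{if }Y_x=1,\\p'+(1-p')U_x&\text{if }Y_x=0.\end{cases}
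\end{equation*}
This sequence is stationary and $m$-dependent, and its marginals are uniform.

Let $Y^0$ be obtained from $Y$ by adding $Q_j-\tilde Q_j$ at the first site of each $I_j$. Then $\sum_{x=1}^n(Y_x^0-p)$ differs from
\begin{equation*}
\sum_{j:\,I_j\subset[1,n]}(Q_j-\mu_j)
\end{equation*}
by two boundary terms, which stay bounded in $L^2$ as $n\to\infty$. Given $\Pi$, the displayed sum has mean $0$, and by \eqref{varzeta} its second moment is at most $2vn/a+2H^2$. Hence $EY_0^0=p$, and the limit variance of $Y^0$ is at most $2v/a$.

Since $\mu_j$ is at distance at least $\theta a$ from both $0$ and $|I_j|$, \eqref{tail} gives $E(Y_0-Y_0^0)^2\le a^{-10}$. The difference is an integer, so also $|p'-p|\le a^{-10}$. The variables $\1_{\{X_x\le p\}}$ and $Y_x$ differ with probability $|p'-p|$. Thus $\1_{\{X_x\le p\}}-Y_x^0$ is a stationary $m$-dependent sequence with second moment at most $4a^{-10}$, and its limit variance is at most $4(2m+1)a^{-10}$. Altogether,
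\begin{equation*}
\sigma^2\le\frac{4v}a+\frac{8(2m+1)}{a^{10}}\le\frac{C\log^7m}{m^3}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{markov}]
By the Markov property, the variable $g_n$ of Lemma \ref{gordin} is a function of $W_n$. So $Ee^{2\pi i(g_n-g_0)}$ is within $16A/n$ of $|Ee^{2\pi ig_0}|^2$. It also equals $e^{2\pi inp}Ee^{2\pi iM_n}$, which is within $2\pi\sigma\sqrt n$ of $e^{2\pi inp}$. Apply this to $n=\lceil32A\rceil$ and to $n+n_p$. By \eqref{rotate},
\begin{equation*}
\sqrt2\le1+4\pi\sigma\sqrt{n+n_p},
\end{equation*}
which proves the lower bound.

For the upper bound, we use the winnowing partition of Schleimer, Wilkerson and Aiken (2003). Let $a=\lfloor A\rfloor$, and give the sites i.i.d.\ uniform labels. Make $x$ a left endpoint if its label is the smallest in some window of $a$ consecutive sites. Then all lengths are at most $a$. When a window moves one step to the right, the position of its minimum does not decrease, and it changes with probability $2/(a+1)$. This is therefore the density of the endpoints.

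In each interval $I$, put $Y_x=1$ at the first $\lfloor p|I|+U\rfloor$ sites and $Y_x=0$ at the others, where $U$ is a new uniform variable attached to the left endpoint. Given the partition, these counts are independent, with means $p|I|$ and variances at most $\frac14$. So $EY_0=p$, and the sequence $(X_x)$ defined from $Y$ as in the previous proof has $\sigma^2\le1/(2a+2)$. It is a block factor of range $4a$, and the mixing coefficients of the associated Markov chain sum to at most $a$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{bias}]
For $l\ge m$ we have $\var S_l=l\sigma^2+\Gamma$, where $\Gamma=-2\sum_{k=1}^mk\cov(\xi_0,\xi_k)$. So
\begin{equation*}
\frac{\sigma_l^2}{\sigma^2}-1=\frac{\Gamma}{l\sigma^2}.
\end{equation*}
As $|\Gamma|\le m^2$, the upper bound follows from Theorem \ref{lower}. For the lower bound, take the sequence constructed for Theorem \ref{upper}. Since $m\sigma^2\to0$, it suffices to show that $\var S_{2m}\ge cm^2$.

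Write $\sum_{x=1}^{2m}(Y_x-p)=T_1+T_2+T_3$, where $T_1$ collects the sites in $I(1)$ and $T_3$ those in $I(2m)$. This sum differs from $S_{2m}$ by $o(1)$ in $L^2$. By \eqref{varzeta} and \eqref{tail}, $ET_2^2\le CH^2=o(m^2)$. The terms $T_1$ and $T_3$ are functions of $\Theta_1$ and $\Theta_{2m}$, so they are independent.

Let $u$ be an integer with $1\le u\le pa/2$. The site $2m-u+1$ is a left endpoint with probability at least $1/(2a)$. Given such a partition, Chebyshev's inequality shows that the mark of the interval starting there is at least $pa/2$ with probability at least $\frac12$, if $a$ is large. In that case $T_3=(1-p)u$. So each of these values has probability at least $1/(4a)$, and $\var T_3\ge ca^2$. It follows that $\var S_{2m}\ge cm^2$ for large $m$.
\end{proof}

\end{document}
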